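# Ethical gain under standard inference in two-treatment trials with covariates: The mirror biased coin design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many patients in a stratified two-treatment trial can receive the better treatment if the treatment effects are to be analyzed as in a nonadaptive trial. We introduce mirror designs, in which the responses determine the direction of the imbalance but not its size. Under the linear model with symmetric errors and stratum-specific intercepts, the least squares estimators of the treatment effects and their $t$ and $F$ statistics have exactly the same law as under a nonadaptive unbalanced design, for every sample size and parameter value.

For one-parameter exponential families and effects of order $n^{-1/2}$, we then obtain an exact trade-off among ethics, precision and randomness. Consider all designs whose allocation probabilities lie in $[(1-b)/2,(1+b)/2]$ and under which the difference of means is asymptotically normal, with efficiency $1-c^2$, at every local alternative. The largest limiting share of patients on the better treatment, averaged over the two signs of a standardized effect $h$, is $\frac12+c\{\Phi(h\sqrt{1-c/b})-\frac12\}$. One mirror design attains it for all $h$ and in all strata. We also give a bound for other estimators with the same normal limit, a finite sample optimality result for normal responses, and a partial extension to quantitative covariates.

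## 1. Introduction

A confirmatory trial should treat its participants well, estimate the treatment effects precisely and keep its allocations unpredictable. Covariate-adjusted response-adaptive designs usually pursue these aims by choosing a target allocation and steering the trial towards it [4, 7, 8, 20, 21]. For the linear model with treatment/covariate interactions, Baldi Antognini and Zagoraiou [1] derived targets that optimize a compound criterion of ethics and precision. They proved that their reinforced doubly adaptive biased coin design converges to any continuous target, with asymptotically normal least squares estimators.

These results keep the treatment effect fixed as the sample size $n$ grows. A trial with a conventional power, however, has an effect of order $n^{-1/2}$, and the signal within a rare stratum is weaker still. At this scale there is a dilemma. If the allocation proportion converges to a constant under the null hypothesis, then by contiguity it has the same limit whichever treatment is better, so there is no first-order ethical gain. If it does not converge, the usual estimator is generally not normal [19].

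Inflated type I errors are well documented [13], and the value of adapting a two-treatment trial has been questioned [10]. The available remedies change the analysis [2, 5, 16, 19] or require the design to stabilize [12, 15]. It has been suggested that standard inference needs a deterministic limiting allocation [16].

We show that the dilemma can be avoided for inference on treatment effects, and we determine how much can be gained. The allocations 2:1 and 1:2 are equally informative about a difference, so the responses can be allowed to choose between them. There are two main results.

1. With symmetric errors and a separate intercept in each stratum, the data from a *mirror design* are a reflected copy of the data from a nonadaptive trial (Theorem 3.1). The usual analyses of treatment effects are unaffected by the reflection, however small the strata.
2. For exponential family responses and local alternatives, a mirror design is asymptotically the most ethical of all designs that have given randomness and keep the difference of means normal with given variance (Theorem 5.1). The competitors may be fully sequential and may depend on $n$.

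For example, at 90% power a mirror design with final ratio 2:1 needs 12.5% more patients than the balanced trial, but gives the inferior treatment to about 25% fewer. No design in the class with the same size and power does better asymptotically.

The closest earlier work is that of Robbins and Siegmund [14]. For normal responses with known variance and shift-invariant allocation, they showed that the suitably scaled difference of means evolves as a Brownian motion in information time; see also [9]. Exact normality in that special case of Theorem 3.1 follows from their observation. Shift invariance is also central in [2, 11, 16], and local asymptotics for adaptive experiments are developed in [11, 16]. Giving the apparent winner to later patients goes back at least to Colton [3]. Zhan et al. [18] permute fixed allocation ratios among several active treatments and bound the type I error. To our knowledge, the exact equivalence for general statistics and symmetric errors, and the optimal trade-off, are new.

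Section 2 fixes the notation. Section 3 introduces mirror designs, and Section 4 treats asymmetric responses and the targets of [1]. Section 5 contains the optimal compromise. Sections 6 and 7 concern quantitative covariates and finite samples, and Section 8 discusses the limits of the results. The longer proofs are in the Appendix.

## 2. The model and the three objectives

Patients $i=1,\dots,n$ arrive with i.i.d. covariate profiles $Z_i\in\{1,\dots,K\}$, where $\Pr(Z_i=k)=p_k>0$. Put $s_i=1$ if patient $i$ receives $A$ and $s_i=-1$ if the patient receives $B$. Larger responses $Y_i$ are better. A *design* specifies the probability $\varphi_i$ that $s_i=1$, given $Z_i$ and all earlier covariates, allocations and responses. It may depend on $n$, but not on the unknown parameters.

With all interactions included, the model of [1] can be written as

$$Y_i=\beta_k+\tfrac12 s_i\theta_k+e_i\qquad\text{if }Z_i=k,\tag{2.1}$$

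where the errors are independent, with mean $0$ and variance $\sigma^2$. Let $N_{Ak}$ and $N_{Bk}$ be the group sizes in stratum $k$, let $N_k$ be their sum, and put $\pi_k=N_{Ak}/N_k$. The least squares estimator $\hat\theta_k$ is the difference of the two sample means. We set $\hat\theta_k=0$ if a group is empty, $\pi_k=1/2$ if the stratum is empty, and $\operatorname{sgn}0=1$.

The three objectives are measured within each stratum.

- **Ethics** is the expected share of patients who receive the better treatment.
- **Precision** is the efficiency relative to balance. A fixed allocation with *skew* $c=|2\pi_k-1|$ gives $\operatorname{Var}\hat\theta_k=4\sigma^2/\{N_k(1-c^2)\}$, so its efficiency is $1-c^2$. The standardized determinant criterion of [1] is the product of these efficiencies.
- **Randomness** is measured by $b\in(0,1]$. A design is *$b$-randomized* in stratum $k$ if $|2\varphi_i-1|\le b$ whenever $Z_i=k$. The value $b=1$ imposes no restriction.

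## 3. Mirror designs and exact inference

In this section the patients are divided into *cells*, each with its own intercept. The cells may be the strata, or the strata subdivided into periods. Writing $j(i)$ for the cell of patient $i$, assume that

$$Y_i=\beta_{j(i)}+\tfrac12s_i\theta(Z_i)+e_i,\tag{3.1}$$

where the function $\theta$ is arbitrary. Each cell $j$ has a switching time $m_j\in\{0,\dots,n\}$. The cells and switching times may depend on the order of entry and on the covariates, but on nothing else.

To *reflect* a cell about $a\in\mathbb R$ is to replace $(s_i,Y_i)$ by $(-s_i,2a-Y_i)$ for all its patients. A statistic is *mirror-invariant* if it is unchanged by every such reflection.

The difference of means in a cell is mirror-invariant, because $(2a-\bar Y_B)-(2a-\bar Y_A)=\bar Y_A-\bar Y_B$. So are the product of the group sizes, the residual sum of squares, the Mann–Whitney count and the Hodges–Lehmann estimator. The same holds for least squares estimates of treatment effects, and their $t$ and $F$ statistics, in any linear model for $\theta$ fitted with one intercept per cell. Indeed, after reflecting the intercept, a reflection only changes the signs of some residuals.

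A *template* is an allocation sequence $s_1^\circ,\dots,s_n^\circ$ generated from the covariates and random numbers alone. We require that, given the covariates, its law is unchanged when the allocations made in any one cell $j$ up to time $m_j$ are all reversed. This holds if the cells are randomized independently by a fair coin or balanced permuted blocks until their switching times, and afterwards by an independent procedure with any skew.

The corresponding *mirror design* is

$$s_i=\begin{cases}s_i^\circ,& i\le m_{j(i)},\\ \varepsilon_{j(i)}\,s_i^\circ,& i>m_{j(i)}.\end{cases}\tag{3.2}$$

Here $\varepsilon_j=\psi_j(X_{m_j})\in\{-1,1\}$, where $X_m$ denotes the data of the first $m$ patients and $\psi_j$ is any mirror-invariant statistic. In particular, $\psi_j$ may use the estimated effects in other cells, so a rare stratum can borrow strength when its direction is chosen.

**Example 3.1 (the mirror biased coin design, MBCD).** Let the cells be the strata. Choose $b\in(0,1]$ and skews $c_k\in[0,b]$ with $c_k<1$, and put

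$$t_k=1-c_k/b,\qquad m_k=\lfloor nt_k\rfloor .$$

In stratum $k$, use a fair coin up to time $m_k$. Let $\varepsilon_k$ be the sign of $\hat\theta_k$ at that time, and afterwards assign $A$ with probability $(1+\varepsilon_kb)/2$.

**Example 3.2.** Let the cells be consecutive triples of patients within a stratum, each switching just before its first patient. The template assigns $AAB$ in random order. The mirror design then gives two places in every triple to the treatment favored by the current block-adjusted estimate. The intercepts may vary arbitrarily between triples.

**Theorem 3.1.** *Assume (3.1), where, given the covariates, the errors are independent, symmetric about zero and independent of the template. Run a mirror design, and let $X^*$ be its data after every cell $j$ with $\varepsilon_j=-1$ has been reflected about $\beta_j$. Then, for every $n$ and all parameter values, $X^*$ has the law of the data from the template trial.*

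*Consequently, any family of mirror-invariant statistics, computed at any interim or final times, has the same joint law under the mirror design as under its template.*

**Proof.** Condition on the covariates. Let $\omega=(s^\circ,e)$, and let $X^\circ(\omega)$ be the data of the template trial. For a vector $g=(g_j)$ of signs, obtain $g\omega$ by multiplying by $g_j$ all errors in cell $j$ and all template allocations in that cell up to time $m_j$. By assumption, $g\omega$ and $\omega$ have the same law.

Let $X^g(\omega)$ be the data produced by (3.2) when the signs are fixed at $g$. Reflection about $\beta_j$ replaces $(s_i,e_i)$ by $(-s_i,-e_i)$. Hence reflecting the cells with $g_j=-1$ turns $X^g(\omega)$ into $X^\circ(g\omega)$.

The data $X^g_{m_j}$ involve only those $g_l$ with $m_l<m_j$. By induction over the switching times, $\varepsilon(\omega)=g$ if and only if $\psi_j(X^g_{m_j}(\omega))=g_j$ for all $j$. By mirror invariance, this is equivalent to $\psi^\circ(g\omega)=g$, where $\psi^\circ(\omega)=(\psi_j(X^\circ_{m_j}(\omega)))_j$. Thus, for any measurable set $E$,

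$$\begin{aligned}\Pr(X^*\in E)&=\sum_g\Pr\{\psi^\circ(g\omega)=g,\ X^\circ(g\omega)\in E\}\\&=\sum_g\Pr\{\psi^\circ(\omega)=g,\ X^\circ(\omega)\in E\}=\Pr(X^\circ\in E).\end{aligned}$$

Mirror-invariant statistics take the same values on $X^*$ as on the observed data. ∎

**Corollary 3.1.** *Consider a mirror design whose cells are the strata.*

*(i) Let the errors be i.i.d. normal. Condition on the covariates and on the products $N_{Ak}N_{Bk}$, assumed positive. Then the $\hat\theta_k$ are independent $N(\theta_k,\sigma^2N_k/(N_{Ak}N_{Bk}))$ variables, and the residual sum of squares is an independent $\sigma^2\chi^2_{n-2K}$ variable. The classical tests and confidence regions for $(\theta_1,\dots,\theta_K)$ are therefore exact.*

*(ii) Let all $\theta_k$ vanish, and let the errors be i.i.d. within each stratum with any continuous law. If the $\psi_j$ use the responses only through their within-stratum ranks, then every mirror-invariant within-stratum rank statistic has its template distribution.*

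**Proof.** Statement (i) holds under the template and concerns only mirror-invariant statistics. For (ii), apply to the responses their distribution function in each stratum. This makes their law symmetric and, almost surely, changes neither the ranks nor the allocations. ∎

**Remark 3.1.** Theorem 3.1 also covers stopping rules based on mirror-invariant statistics. A group sequential plan of this kind, calibrated for the template, keeps its size, power and sample size distribution. The theorem does not cover the mean of a single treatment group, which is not mirror-invariant.

## 4. Asymptotic inference and effect-dependent targets

In large samples symmetry is unnecessary, and the skew can be learned from a small initial sample. Fix $\bar c<b$. In the MBCD, replace each $c_k$ by any statistic $\hat c_k\in[0,\bar c]$ of the first $l_n=o(n)$ patients, who are allocated by a fair coin. Constant skews are a special case.

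Given the past, $Z_i=k$ and $s_i=s$, let the response have a law depending only on $(n,k,s)$. Denote its variance by $v_{nk}(s)$ and the difference of the two means by $\theta_{nk}$. We assume the following.

**(A)** The squared centered responses are uniformly integrable, and the variances are bounded away from zero. Moreover, $v_{nk}(1)-v_{nk}(-1)\to0$ along every subsequence on which $\sqrt n\,\theta_{nk}$ is bounded.

Condition (A) holds in (2.1) for any fixed error law with $0<\sigma^2<\infty$ and any sequence of means. It also holds for binary or Poisson responses whose means stay in a compact subset of the interior of their range.

Let $S^2_{Ak}$ and $S^2_{Bk}$ be the sample variances, and put

$$T_k=\frac{\hat\theta_k-\theta_{nk}}{(S^2_{Ak}/N_{Ak}+S^2_{Bk}/N_{Bk})^{1/2}} .$$

**Theorem 4.1.** *Under (A), the MBCD with skews $\hat c_k$ satisfies*

$$(T_1,\dots,T_K)\to N(0,I_K)\ \text{ in law},\qquad 2\pi_k-1=\varepsilon_k\hat c_k+o_P(1).$$

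*If $\sqrt n\,|\theta_{nk}|\to\infty$, then $\Pr(\varepsilon_k=\operatorname{sgn}\theta_{nk})\to1$.*

**Proof.** See Appendix A.1. ∎

Since the sequence of means is arbitrary, the normal approximation in model (2.1) is uniform over all intercepts and treatment effects.

**Remark 4.1.** Let $\pi^*$ be a target that favors the better treatment and equals $1/2$ at ties, as the compound targets of [1] do. Take $l_n\to\infty$ and $\hat c_k=\min\{\bar c,|2\hat\pi_k^*-1|\}$, where $\hat\pi^*$ is the plug-in estimate. Then $\pi_k\to\pi_k^*$ in probability at every fixed parameter value at which the target is continuous and $|2\pi_k^*-1|\le\bar c$. The MBCD can therefore implement these targets too.

## 5. The optimal compromise among ethics, precision and randomness

Fix a stratum $k$. Suppose that its responses have density $\exp\{y\eta-\kappa(\eta)\}$ with respect to a fixed measure. This includes binary responses, Poisson responses and normal responses with a given variance. Let $\eta_k$ be an interior parameter value with $v_k=\kappa''(\eta_k)>0$. Denote by $P_{n,u,h}$ the law of the trial when

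$$\eta=\eta_k+\frac{u+s_ih}{\sqrt{np_kv_k}}\qquad\text{for }Z_i=k .$$

The response laws in the other strata are arbitrary, but do not depend on $(u,h)$. Thus $u$ is a local common level and $h$ is a standardized effect. The standard estimator of $h$ is $\hat h_n=\frac12(np_k/v_k)^{1/2}\hat\theta_k$, which is asymptotically $N(h,1)$ under balanced randomization.

For $0\le c<1$, a sequence of designs is *regular with efficiency $1-c^2$* in stratum $k$ if

$$\hat h_n-h\to N\Big(0,\frac1{1-c^2}\Big)\quad\text{in law under }P_{n,u,h},\ \text{for every }(u,h)\in\mathbb R^2.\tag{5.1}$$

This is the usual normal limit, required at the alternatives on which power and coverage calculations are based.

For $h>0$, the ethical criterion is

$$B_n(u,h)=\tfrac12E_{n,u,h}(\pi_k)+\tfrac12E_{n,u,-h}(1-\pi_k).$$

Averaging over the two signs gives no credit for guessing the better treatment in advance. For a design that treats $A$ and $B$ symmetrically, it is simply the expected share on the better treatment, provided the other strata are not used to guess the sign.

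**Theorem 5.1.** *In the model above, let $0<b\le1$ and $0\le c<1$, and consider a sequence of designs that are $b$-randomized in stratum $k$.*

*(i) If the designs are regular with efficiency $1-c^2$, then $c\le b$ and, for all $u$ and $h>0$,*

$$\limsup_{n\to\infty}B_n(u,h)\le\frac12+c\Big\{\Phi\big(h\sqrt{1-c/b}\big)-\frac12\Big\}.\tag{5.2}$$

*(ii) If $c\le b$, the MBCD with $c_k=c$ is regular with efficiency $1-c^2$, and $B_n(u,h)$ converges to the right-hand side of (5.2) for all $u$ and $h>0$.*

*(iii) If $c\le b$ and (5.1) holds for some estimator in place of $\hat h_n$, then, for all $u$ and $h>0$,*

$$\limsup_{n\to\infty}B_n(u,h)\le\frac12+b\int_{1-c/b}^1\Big\{\Phi(h\sqrt t)-\frac12\Big\}\,dt.\tag{5.3}$$

**Proof.** See Appendix A.2. ∎

The proof of (i) shows that regularity forces $\pi_k$ to approach one of the two values $(1\pm c)/2$. A $b$-randomized design must choose between them by time $n(1-c/b)$. No choice made by then is more reliable than that of the MBCD.

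The MBCD does not involve $u$, $h$, $\eta_k$ or $p_k$. Thus one design is optimal in every stratum and at every local effect, for any prescribed efficiencies.

**Remark 5.1.** Suppose that $\pi_k$ converges in probability to a constant under $P_{n,0,0}$, as it does for the designs of [1] with a fixed continuous target and fixed parameters in the other strata. Contiguity then gives $B_n(u,h)\to1/2$. A target that steepens with $n$ can produce a gain, but the resulting design either violates (5.1) or obeys (5.2).

**Remark 5.2.** Changing the estimator adds little at moderate skews. Put $t_0=1-c/b\in(0,1)$. Concavity gives $\Phi(h\sqrt t)-\frac12\le\sqrt{t/t_0}\,\{\Phi(h\sqrt{t_0})-\frac12\}$ for $t\ge t_0$. Hence, for every $h$, the gain of the MBCD over $1/2$ is at least the fraction

$$\frac{3(1-t_0)\sqrt{t_0}}{2(1-t_0^{3/2})}$$

of the gain allowed by (5.3). For $c=1/3$ this fraction exceeds $0.89$ when $b=1$, and $0.82$ when $b=2/3$.

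**Remark 5.3.** In a rare stratum $h$ is small, and the gain in (5.2) is asymptotic to $hc\sqrt{1-c/b}/\sqrt{2\pi}$ as $h\to0$. This is largest at $c=2b/3$. In this limit, a larger skew lowers both precision and ethical gain, because the direction must be chosen too early.

### 5.1. Example: designs with equal power

A balanced trial with two-sided level 5% and power 90% has standardized effect $h_0\approx3.24$. A regular design with skew $c$ achieves the same power with $1/(1-c^2)$ times as many patients, so that $h=h_0/\sqrt{1-c^2}$. Table 1 evaluates (5.2).

*Table 1. Limiting performance of the MBCD at 90% power. The last two columns are relative to the balanced trial.*

| Final ratio | $b$ | Switch at $t_k$ | Share on better treatment | Total patients | Patients on inferior treatment |
|---|---|---|---|---|---|
| 1:1 | – | – | 0.500 | 1 | 1 |
| 3:2 | 0.4 | 0.500 | 0.598 | 1.042 | 0.837 |
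| 2:1 | 2/3 | 0.500 | 0.664 | 1.125 | 0.756 |
| 2:1 | 1 | 0.667 | 0.666 | 1.125 | 0.752 |
| 3:1 | 0.8 | 0.375 | 0.745 | 1.333 | 0.681 |
| 3:1 | 1 | 0.500 | 0.748 | 1.333 | 0.672 |

The shares are close to $(1+c)/2$, the value obtainable at the same skew if the better treatment were known. For $b=1$ the last column equals

$$\frac1{1+c}+\frac{2c}{1-c^2}\,\Phi\Big(-\frac{h_0}{\sqrt{1+c}}\Big).$$

Its minimum over $c$ is numerically about $0.59$. At this power, regular designs of fixed size can therefore reduce exposure to the inferior treatment by at most about 41%.

## 6. Quantitative covariates

With quantitative covariates, the choice between two signs can be replaced by a choice among a continuum of reflections. Consider

$$Y_i=f(Z_i)^t(\beta+s_i\tau)+e_i,\tag{6.1}$$

with i.i.d. covariates and independent i.i.d. errors of mean $0$ and variance $\sigma^2\in(0,\infty)$. Let $f$ be bounded and $\mathbb R^d$-valued, with $f_1\equiv1$ and $Eff^t=I$. Assume that the products $f_jf_l$, $j\le l$, are linearly independent in $L^2$. This holds, after orthonormalization, for linear regression on bounded covariates that have a joint density.

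The linear map $Q\mapsto E[(f^tQf)ff^t]$ on symmetric matrices is injective, since the inner product of $Q$ with its image is $E(f^tQf)^2$. It is therefore bijective. Consequently, there are a constant $M$ and jointly measurable functions $\zeta_H(z)$ such that

$$|\zeta_H|\le M,\qquad E[\zeta_H(Z)f(Z)f(Z)^t]=H$$

for every symmetric orthogonal matrix $H$. Necessarily $M\ge1$.

Fix $0<c<b/M$, and put $t=1-Mc/b$ and $\iota=(1,0,\dots,0)^t$. Use a fair coin for the first $\lfloor nt\rfloor$ patients and compute the least squares estimate $\tilde\tau$. Let $H$ be the Householder reflection that maps $\iota$ to $\tilde\tau/|\tilde\tau|$. Take $H=I$ if that direction is $\iota$ or is undefined. Assign $A$ to each later patient with probability $\frac12\{1+b\,\zeta_H(Z_i)/M\}$.

For $\beta=\beta_0+\sigma u/\sqrt n$ and $\tau=\sigma h/\sqrt n$, the standardized excess of the total expected response over equal randomization is

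$$\Gamma_n(u,h)=\frac1{\sigma\sqrt n}\,E\sum_{i=1}^ns_if(Z_i)^t\tau .$$

Let $\gamma_d(x)=E\{(x+G_1)/|x\iota+G|\}$, where $G\sim N(0,I_d)$.

**Theorem 6.1.** *Assume the conditions of this section.*

*(i) The design above is $b$-randomized and, for all $u,h\in\mathbb R^d$,*

$$\sqrt n(\hat\tau-\tau)\to N\Big(0,\frac{\sigma^2}{1-c^2}I\Big)\ \text{ in law},\qquad\Gamma_n(u,h)\to c|h|\,\gamma_d(|h|\sqrt t),$$

*where $\hat\tau$ is the least squares estimator.*

*(ii) Let the errors be normal. Suppose that, under some sequence of designs, some estimator of $\tau$ has this normal limit for all $u,h$. Then the average of $\Gamma_n(0,h)$ over the sphere $|h|=\rho$ has upper limit at most $c\rho\,\gamma_d(\rho)$.*

**Proof.** See Appendix A.3. ∎

The attained value and the bound do not coincide. Their ratio tends to one as $c\to0$, and also as $\rho\to\infty$.

## 7. Finite sample optimality

For normal responses and $b=1$, Theorem 5.1 has an exact counterpart.

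**Proposition 7.1.** *Consider one stratum of fixed size $N$ under (2.1) with normal errors, and an integer $1\le r\le N/2$. Suppose that a design gives*

$$\hat\theta\sim N\big(\theta,\ \sigma^2\{r^{-1}+(N-r)^{-1}\}\big)\qquad\text{for all }\beta,\theta .$$

*Then the expected number of patients on the better treatment, averaged over $\pm\theta\neq0$, is at most*

$$r+(N-2r)\,\Phi\big(|\theta|\sqrt{r/2}/\sigma\big).$$

*The mirror design that randomizes $r$ patients to each treatment and gives the leader to the rest has the stated distribution and attains the bound for all $\beta$ and $\theta\ne0$.*

**Proof.** See Appendix A.4. ∎

For instance, take $N=30$, $r=10$ and $|\theta|=\sigma$. On average $19.87$ patients receive the better treatment, and the usual $t$ interval with 28 degrees of freedom is exact.

## 8. Discussion

Convergence of the allocation proportions is not needed for standard inference on the effects of two treatments. In the setting of Theorem 5.1, a normal limit with nonrandom variance fixes the size of the imbalance but leaves its direction free. Choosing that direction as late as randomization permits gives the largest possible ethical gain.

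The results have four limits.

- Apart from the rank tests of Corollary 3.1, exactness requires symmetric errors and a separate intercept in each cell.
- The optimal trade-off concerns trials of fixed size that satisfy (5.1). It does not cover early stopping, or designs whose efficiency remains random in the limit.
- We do not claim that the bound (5.3) for other estimators is attained.
- For quantitative covariates, Theorem 6.1 requires $c<b/M$ and identifies the optimum only in the two limits stated there.

## Appendix

### A.1. Proof of Theorem 4.1

By Chebyshev's inequality, with probability tending to one the sums of centered responses among the first $l_n$ patients, for each stratum and treatment, are at most $(nl_n)^{1/4}=o(\sqrt n)$ in absolute value. The corresponding sums of squares are at most $(nl_n)^{1/2}=o(n)$ with probability tending to one, by Markov's inequality. It suffices to argue conditionally on an arbitrary sequence of such initial outcomes.

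The switching times are then nonrandom. Passing to a subsequence, assume that

$$\hat c_k\to c_k,\qquad v_{nk}(\pm1)\to v_k^\pm,\qquad\sqrt n\,\theta_{nk}\to\lambda_k\in[-\infty,\infty].$$

Note that $t_k=1-c_k/b>0$.

For $g\in\{-1,1\}^K$, consider the trial with the signs fixed at $g$, built from the same covariates, coins and potential responses. Its patients after time $l_n$ are independent, and $2\pi_k-1\to g_kc_k$ in probability. The actual trial coincides with it on $\{\varepsilon=g\}$, which proves the statement about $\pi_k$.

Let $G_k$ and $G_k^g$ be the values of $\sqrt n(\hat\theta_k-\theta_{nk})$ in this trial at times $m_k$ and $n$. The first does not depend on $g$. By the Lindeberg theorem and Slutsky's lemma, the pairs $(G_k,G_k^g)$ converge jointly to independent centered normal pairs with

$$\operatorname{Var}G_k=\frac{2(v_k^++v_k^-)}{p_kt_k},\qquad\operatorname{Var}G^g_k=\operatorname{Cov}(G_k,G^g_k)=\frac2{p_k}\Big(\frac{v_k^+}{1+g_kc_k}+\frac{v_k^-}{1-g_kc_k}\Big).$$

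The sample variances are consistent, by uniform integrability. Since $\varepsilon_k=\operatorname{sgn}(G_k+\sqrt n\,\theta_{nk})$, the last assertion of the theorem follows. Summing over $g$ and using the same letters for the limits, we also obtain

$$\Pr(T_k\le x_k\text{ for all }k)\to\prod_k\ \sum_{g_k=\pm1}\Pr\Big\{\operatorname{sgn}(G_k+\lambda_k)=g_k,\ \frac{G_k^g}{(\operatorname{Var}G_k^g)^{1/2}}\le x_k\Big\}.$$

If $\lambda_k$ is infinite, one term of the $k$th sum vanishes and the other equals $\Phi(x_k)$. If $\lambda_k$ is finite, then $v_k^+=v_k^-$ by (A). The law of $(G_k,G_k^g)$ is then the same for both signs, so the sum again equals $\Phi(x_k)$. ∎

### A.2. Proof of Theorem 5.1

Drop the index $k$, and put $\mu=\kappa'(\eta_k)$ and $C=1-c^2$. With sums over the patients $i\le nt$ in the stratum, define

$$a_n(t)=\frac{\sum1}{np},\quad D_n(t)=\frac{\sum s_i}{np},\quad U_n(t)=\frac{\sum(Y_i-\mu)}{\sqrt{npv}},\quad W_n(t)=\frac{\sum s_i(Y_i-\mu)}{\sqrt{npv}} .$$

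We omit $t$ when $t=1$. Then $|D_n|\le a_n\le1/p$, and $a_n(t)\to t$ in probability. When both groups are nonempty, $\hat h_n=(a_nW_n-D_nU_n)/(a_n^2-D_n^2)$. Moreover,

$$B_n(u,h)=\tfrac12+\tfrac14\{E_{n,u,h}D_n-E_{n,u,-h}D_n\}+o(1).\tag{A.1}$$

The allocation probabilities cancel from likelihood ratios. By Taylor's formula, the log likelihood ratio of $P_{n,u,h}$ to $P_{n,0,0}$ for the first $\lfloor nt\rfloor$ patients is

$$uU_n(t)+hW_n(t)-\tfrac12a_n(t)(u^2+h^2)-uhD_n(t)+O(n^{-1/2}),\tag{A.2}$$

with a nonrandom bound on the remainder for fixed $(u,h)$.

Let $L_n(u,h)$ be the likelihood ratio at $t=1$. By (A.2), $L_n(u,h)^2$ is at most a constant times $L_n(2u,2h)$. Hence $L_n(u,h)$ is uniformly integrable under $P_{n,0,0}$. Under that law $U_n$ and $W_n$ have second moment one, so $(U_n,W_n,D_n)$ is tight.

Take any subsequence along which this vector converges in law to $(U,W,D)$, with expectation denoted by $E_0$. Uniform integrability shows that, under $P_{n,u,h}$, it converges to the probability law with density

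$$L(u,h)=\exp\{uU+hW-\tfrac12(u^2+h^2)-uhD\}\tag{A.3}$$

relative to the null limit. Write $E_{u,h}$ for the corresponding expectation.

**Step 1: if any estimator $\tilde h_n$ satisfies (5.1), then $|D|\le c$.** For a positive function $\chi$, the Cauchy–Schwarz inequality gives

$$E_{n,0,0}\sqrt{L_n(u,h)L_n(-u,-h)}\le\big\{E_{n,u,h}\chi(\tilde h_n)\ E_{n,-u,-h}[1/\chi(\tilde h_n)]\big\}^{1/2}.$$

Take $\chi(x)=\exp(-Chx)$, with the exponent truncated to a bounded interval. Let $n\to\infty$ and then remove the truncation. Both expectations on the right tend to $\exp(-Ch^2/2)$. Hence

$$E_0\exp\{-\tfrac12(u^2+h^2+2uhD-Ch^2)\}\le1 .$$

Replace $(u,h)$ by $(\lambda u,\lambda h)$ and let $\lambda\to\infty$. It follows that $u^2+h^2+2uhD\ge Ch^2$ almost surely. This holds simultaneously for all rational $(u,h)$, and thus for all $(u,h)$. Choosing $h=1$ and $u=-D$ gives $1-D^2\ge C$.

**Step 2: if $\hat h_n$ satisfies (5.1), then $|D|=c$.** We express moments as derivatives with respect to the parameter, a device used by Woodroofe [17]. Put

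$$J=1-D^2,\qquad V=1/C,\qquad q=V-1/J .$$

By Step 1, $q\ge0$. The scores of (A.3) are $S_u=U-u-hD$ and $S_h=W-h-uD$. By continuous mapping, $\hat h_n-h$ converges in law to $(S_h-DS_u)/J$. This variable is therefore $N(0,V)$ at every $(u,h)$.

For a bounded function $F$ of $D$, write $\langle F\rangle(u,h)=E_{u,h}F$. Since $E_0L(u,h)=1$ and $|D|\le1$, all exponential moments of $(U,W)$ are finite. We may differentiate under the expectation to obtain

$$\partial_u\langle F\rangle=E_{u,h}[FS_u],\qquad\partial_u^2\langle F\rangle=E_{u,h}[F(S_u^2-1)],\qquad\partial_u\partial_h\langle F\rangle=E_{u,h}[F(S_uS_h-D)],$$

and similarly for $\partial_h$ and $\partial_h^2$. Taking $F=1$ gives $E_{u,h}S_u^2=E_{u,h}S_h^2=1$. Hence all these derivatives are bounded on $\mathbb R^2$.

The mean and variance of $(S_h-DS_u)/J$ now give

$$\partial_u\langle D/J\rangle=\partial_h\langle1/J\rangle=-\partial_h\langle q\rangle,\tag{A.4}$$

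$$\langle q\rangle=\partial_h^2\langle J^{-2}\rangle-2\partial_u\partial_h\langle DJ^{-2}\rangle+\partial_u^2\langle D^2J^{-2}\rangle.\tag{A.5}$$

Substitute in (A.5) the identities

$$J^{-2}=V^2-q(V+1/J),\qquad DJ^{-2}=VD/J-qD/J,\qquad D^2J^{-2}=V^2-V-q(V+1/J-1).$$

By (A.4), $\partial_u\partial_h\langle D/J\rangle=-\partial_h^2\langle q\rangle$. Therefore

$$\langle q\rangle=\partial_h^2\langle q^2\rangle+2\partial_u\partial_h\langle qD/J\rangle-\partial_u^2\langle q(V+1/J-1)\rangle.\tag{A.6}$$

The three bracketed functions on the right are bounded in absolute value by $V\langle q\rangle$, $V\langle q\rangle$ and $2V\langle q\rangle$, respectively.

Let $w(u,h)=\operatorname{sech}(\delta u)\operatorname{sech}(\delta h)$ with $\delta>0$. Its second partial derivatives are bounded in absolute value by $\delta^2w$. Multiply (A.6) by $w$ and integrate by parts twice. The boundary terms vanish, so

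$$\int\langle q\rangle w\le5V\delta^2\int\langle q\rangle w<\infty .$$

For small $\delta$ this forces the continuous nonnegative function $\langle q\rangle$ to vanish. Thus $|D|=c$ almost surely.

The subsequence was arbitrary. Under every $P_{n,u,h}$, we therefore have $|D_n|\le c+o_P(1)$ in case (iii) and $|D_n|=c+o_P(1)$ in case (i).

**Step 3: limits on steering and on learning.** The variables $\{s_i-(2\varphi_i-1)\}1_{\{Z_i=k\}}$ are bounded martingale differences. Hence, for fixed $t<t'$,

$$|D_n(t')-D_n(t)|\le b(t'-t)+o_P(1).\tag{A.7}$$

Let $\Lambda_n(t)$ be the log likelihood ratio of $P_{n,u,h}$ to $P_{n,u,-h}$ for the first $\lfloor nt\rfloor$ patients. By (A.2), $\Lambda_n(t)=2h\{W_n(t)-uD_n(t)\}+o(1)$.

Under $P_{n,u,h}$, the variable $W_n(t)-uD_n(t)-ha_n(t)$ differs by $o(1)$ from a sum of martingale differences. Their conditional variances add up to $t+o_P(1)$, and their fourth moments add up to $O(1/n)$. The martingale central limit theorem [6, Corollary 3.1] gives $\Lambda_n(t)\to N(2h^2t,4h^2t)$ in law. Whatever the design, the total variation distance between the two laws at time $\lfloor nt\rfloor$ is thus

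$$E_{n,u,h}\big(1-e^{-\Lambda_n(t)}\big)^+\to2\Phi(h\sqrt t)-1.\tag{A.8}$$

**Proof of (i).** Step 2 and (A.7) give $c\le b$. If $c=0$, then (5.2) follows from (A.1). Otherwise fix $t\in(1-c/b,1]$. Since $b(1-t)<c$, Step 2 and (A.7) imply

$$D_n=c\operatorname{sgn}D_n(t)+o_P(1).$$

By (A.8), the difference of expectations in (A.1) is at most $2c\{2\Phi(h\sqrt t)-1\}+o(1)$. Letting $t$ decrease to $1-c/b$ proves (5.2).

**Proof of (ii).** If $c=b$, the design is a fixed biased coin and both claims are classical. If $c<b$, Theorem 4.1 gives (5.1), because $|2\pi_k-1|\to c$ and both sample variances tend to $v$ in probability. At the switching time, the estimator of $h$ is asymptotically $N(h,1/t_k)$. The direction is therefore correct with limiting probability $\Phi(|h|\sqrt{t_k})$. Since $D_n=\varepsilon_kc+o_P(1)$, equality in (5.2) follows from (A.1).

**Proof of (iii).** If $c=0$, use Step 1 and (A.1). Otherwise take a grid $1-c/b=t_0<\dots<t_m=1$, and let

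$$\xi_l=\operatorname{median}\{-b(t_l-t_0),\ D_n(t_l),\ b(t_l-t_0)\}.$$

Then $\xi_0=0$, and $\xi_m=D_n+o_P(1)$ by Step 1. The median is 1-Lipschitz for the maximum norm, so (A.7) gives $|\xi_l-\xi_{l-1}|\le b(t_l-t_{l-1})+o_P(1)$. This increment is bounded and is known at time $\lfloor nt_l\rfloor$. By (A.8), the difference of expectations in (A.1) is at most

$$2b\sum_{l=1}^m(t_l-t_{l-1})\{2\Phi(h\sqrt{t_l})-1\}+o(1).$$

Refining the grid proves (5.3). ∎

### A.3. Proof of Theorem 6.1

**(i)** The bound $|\zeta_H|\le M$ shows that the design is $b$-randomized. Write $f_i=f(Z_i)$, and put

$$\Delta_n=\frac1n\sum s_if_if_i^t,\qquad U_n=\frac{\sum f_ie_i}{\sigma\sqrt n},\qquad W_n=\frac{\sum s_if_ie_i}{\sigma\sqrt n}.$$

Conditioning on the first stage and using Chebyshev's inequality gives $\Delta_n=(1-t)(b/M)H+o_P(1)=cH+o_P(1)$. Since $H^2=I$, the normal equations yield

$$\sqrt n(\hat\tau-\tau)/\sigma=(W_n-cHU_n)/(1-c^2)+o_P(1).$$

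Split the sums into first-stage parts $U',W'$ and second-stage parts $U'',W''$. The first two converge to independent $N(0,tI)$ vectors, and $\sqrt n\,\tilde\tau/\sigma=h+W'/t+o_P(1)$. The matrix $H$ is a function of this last vector, continuous outside a null set. In the limit, $H$ is thus an orthogonal matrix determined by $W'$, and $W'-cHU'$ is $N(0,t(1+c^2)I)$.

Given the first stage, $W''-cHU''$ is a sum of i.i.d. centered vectors. Its covariance is $\{(1-t)(1+c^2)-2c^2\}I+o(1)$, and the Lindeberg condition holds uniformly in $H$. It is therefore asymptotically normal and independent of the first stage. The two covariances add up to $(1-c^2)I$, which gives the normal limit.

Finally, $\Gamma_n=h^tE(\Delta_n)\iota$ and $H\iota=\tilde\tau/|\tilde\tau|$ with probability tending to one. Since $\sqrt n\,\tilde\tau/\sigma\to N(h,I/t)$ in law, bounded convergence gives the limit of $\Gamma_n$.

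**(ii)** Define $U_n$ and $W_n$ with $Y_i-f_i^t\beta_0$ in place of $e_i$. As in Appendix A.2, pass to a subsequential limit $(U,W,\Delta)$. The likelihood ratios are

$$L(u,h)=\exp\{u^tU+h^tW-\tfrac12(|u|^2+|h|^2)-u^t\Delta h\}.$$

Step 1, with $\chi(x)=\exp\{-(1-c^2)h^tx\}$, shows that almost surely $|u|^2+|h|^2+2u^t\Delta h\ge(1-c^2)|h|^2$ for all $u,h$. Taking $h=\iota$ and $u=-\Delta\iota$ gives $|\Delta\iota|\le c$.

Since $E_0L(0,h)=1$ for all $h$, the vector $W$ is $N(h,I)$ at the parameter $(0,h)$. Let $\operatorname{av}$ denote the average over $|h|=\rho$. By symmetry, $\operatorname{av}\{hL(0,h)\}$ is a nonnegative multiple of $W$. Hence, along the subsequence,

$$\lim\operatorname{av}\Gamma_n(0,h)=E_0\big[\operatorname{av}\{hL(0,h)\}^t\Delta\iota\big]\le c\,\operatorname{av}E_{0,h}\frac{h^tW}{|W|}=c\rho\,\gamma_d(\rho).\qquad∎$$

### A.4. Proof of Proposition 7.1

Put $u=\sqrt N\beta/\sigma$ and $h=\sqrt N\theta/(2\sigma)$, and let

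$$U=\frac{\sum Y_i}{\sigma\sqrt N},\qquad W=\frac{\sum s_iY_i}{\sigma\sqrt N},\qquad D=\frac{\sum s_i}N .$$

The likelihood ratio is exactly (A.3), and the hypothesis says that the standard estimator of $h$ is exactly $N(h,1/(1-c^2))$ with $c=1-2r/N$. Steps 1 and 2 apply without a passage to the limit. They give $|\sum_{i\le N}s_i|=N-2r$ almost surely, which settles the case $N=2r$.

If $N>2r$, the last $N-2r-1$ allocations contribute less than $N-2r$ in absolute value. The larger group is therefore identified by the sign of $\sum_{i\le2r+1}s_i$. This sign depends only on the data of the first $2r$ patients and on randomization.

For these patients, the log likelihood ratio of $(\beta,\theta)$ to $(\beta,-\theta)$ is $\theta\sum_{i\le2r}s_i(Y_i-\beta)/\sigma^2$. Under $(\beta,\theta)$ and any design, the variables $s_i(Y_i-\beta)$ are i.i.d. $N(\theta/2,\sigma^2)$. The total variation distance is therefore $2\Phi(|\theta|\sqrt{r/2}/\sigma)-1$. Thus the probability that the better treatment has the larger group, averaged over the two signs, is at most $\Phi(|\theta|\sqrt{r/2}/\sigma)$. This proves the bound.

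The stated mirror design has the required distribution by Theorem 3.1. Its interim estimate is $N(\theta,2\sigma^2/r)$, so it attains the bound. ∎
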